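# EXACT CONSTANTS IN THE ENTROPY BOUND FOR TOTAL VARIATION ESTIMATION

Claude

*Autonomous unpublished manuscript*

Suppose that $n$ i.i.d. observations come from one of $N$ given probability measures, and put $R=(\log N)/n$. A possibly randomized estimator must name one of these measures, and its error is measured in total variation. We find the minimax error of the least favorable family as $N\to\infty$ with $R$ bounded. In the mean it is asymptotic to a function $G(R)$ built from the Langevin function. At each fixed confidence level above $1/2$ it is asymptotic to $V(2R)$, where $V$ is the function in the sharp Pinsker inequality. As $R\to0$ these are equivalent to $(2R/3)^{1/2}$ and $R^{1/2}$. If the true measure is only within $\varepsilon$ of the family, the mean error is at most $3\varepsilon+G(R)$ for all $n$ and $N$, and this is sharp as $N\to\infty$ and $R,\varepsilon\to0$. Applications are given to slowly varying entropy and to testing many hypotheses.

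## 1. Introduction

Yatracos (1985) showed that a model covered by $N(a)$ balls of $L_1$ radius $a$ can be estimated, robustly, at the rate given by
$$a_n=[(\log N(a_n))/n]^{1/2}.$$
His estimator selects one of the centers of the balls. In his Section 5.1 he observes that the proof replaces the probability of a union by a sum, and that special families permit better rates. We ask how much is lost when nothing special is known. What is the exact error that a given amount of entropy imposes on an estimator with values in the model?

The answer depends on whether the error is bounded in the mean, as in his Proposition 2, or in probability, as in his Theorem 1. Take a correctly specified model of $N$ measures, with $N\to\infty$ and $R=(\log N)/n\to0$. Allow randomized estimators, and measure the error by total variation, which is half the $L_1$ distance. In the worst case:

* the minimax mean error is $\sim(2R/3)^{1/2}$;
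* the minimax error at a fixed confidence level above $1/2$ is $\sim R^{1/2}$;
* the minimum distance and maximum likelihood estimators err by at least $(1-o(1))(2R)^{1/2}$, with probability tending to one.

Thus the entropy equation holds in probability with constant exactly one. In the worst case the two classical estimators need at least twice the necessary number of observations to reach it, and at least three times the necessary number in the mean. We also obtain both minimax errors when $R$ stays bounded without tending to zero.

Section 2 contains definitions and a discussion of earlier work. Two estimators are constructed in Section 3. In Section 4 we prove that they are optimal, in the first case also under misspecification, and give applications. Section 5 comments on the scope of the results.

## 2. Notation. Definitions. Two extremal functions

Write $d(P,Q)=\sup_A|P(A)-Q(A)|$, $K(P,Q)$ for the Kullback–Leibler divergence, and $Pf=\int f\,dP$. Logarithms are natural. We use the following standard facts.

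* $|Pf-Qf|\le(\sup f-\inf f)\,d(P,Q)$, and $d\le(K/2)^{1/2}$.
* $Pf\le K(P,Q)+\log Qe^f$, with equality if $dP\propto e^f dQ$.
* (Hoeffding–Azuma.) If each of $n$ martingale differences lies, given the past, in an interval of length $b$, their average exceeds $t$ with probability at most $\exp(-2nt^2/b^2)$.
* A continuous concave-convex function on a product of compact convex Euclidean sets has a saddle point.

Let $M=\{Q_1,\dots,Q_N\}$, $N\ge2$, be probability measures on any measurable space, with repetitions allowed. Let $q_u$ be their densities for a dominating measure, and put $A_{uv}=\{q_u>q_v\}$. The observations $X_1,\dots,X_n$ are i.i.d. with law $P$. An *estimator* $\hat\theta$ takes values in $\{1,\dots,N\}$ and may be randomized. Throughout, $R=(\log N)/n$.

**Definition.** Let $M(\varepsilon)=\{P:\min_u d(P,Q_u)\le\varepsilon\}$. Put
$$\mathcal E(n,N,\varepsilon)=\sup_M\ \inf_{\hat\theta}\ \sup_{P\in M(\varepsilon)}E\,d(P,Q_{\hat\theta}),$$
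$$\mathcal R_\delta(n,N,\varepsilon)=\sup_M\ \inf\Big\{\rho:\ \sup_{P\in M(\varepsilon)}\Pr[d(P,Q_{\hat\theta})>\rho]\le\delta\ \text{ for some }\hat\theta\Big\}.$$
The outer suprema run over all families of $N$ measures on all spaces. In asymptotic statements $N\to\infty$, and $n$ and $\varepsilon$ depend on $N$.

**Definition.** For $\lambda>0$ and $r\ge0$ let
$$\chi(\lambda)=\log\frac{\sinh\lambda}{\lambda},\qquad \psi(\lambda)=\max_{0\le p\le1}\,[\log(1-p+pe^\lambda)-\lambda p],$$
$$G(r)=\inf_{\lambda>0}\frac{r+\chi(\lambda)}{\lambda},\qquad V(r)=\inf_{\lambda>0}\frac{r+\psi(\lambda)}{\lambda}.$$

Both $G$ and $V$ are concave and nondecreasing. Since $\chi\le\lambda^2/6$ and $\psi\le\lambda^2/8$,
$$G(r)\le(2r/3)^{1/2},\qquad V(r)\le(r/2)^{1/2}.\tag{1}$$
In particular both vanish at zero, so $G(r)/r$ and $V(r)/r$ are nonincreasing.

**Lemma 1.** *For $r>0$ both infima are attained, and there are densities $g,f$ on $[0,1]$ with*
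$$\int g\log g=\int f\log f=r,\qquad \tfrac12\iint|g(x)-g(y)|\,dx\,dy=G(r),\qquad \tfrac12\int|f-1|=V(r).$$
*They are uniformly bounded for bounded $r$ and tend uniformly to $1$ as $r\to0$. The bounds (1) are asymptotic equalities as $r\to0$. The function $G$ is an increasing bijection of $[0,\infty)$ onto $[0,1)$, given by*
$$G(r)=\coth\lambda-\frac1\lambda,\qquad r=\lambda\coth\lambda-1-\log\frac{\sinh\lambda}{\lambda}.$$

**Proof.** The maximum defining $\psi$ is at $p=1/\lambda-1/(e^\lambda-1)$. Hence
$$\psi(\lambda)=\log\frac{e^\lambda-1}{\lambda}-1+\frac{\lambda}{e^\lambda-1}.$$
Let $\omega$ be $\chi$ or $\psi$. It is smooth and convex. So for $r=\lambda\omega'(\lambda)-\omega(\lambda)$ the corresponding infimum is attained at $\lambda$ and equals $\omega'(\lambda)$. This $r$ is a continuous, positive, nondecreasing function of $\lambda$. It tends to $0$ at $0$ and equals $\log\lambda+O(1)$ at infinity. The asymptotic equalities follow from the Taylor expansions $\chi=\lambda^2/6+\cdots$ and $\psi=\lambda^2/8+\cdots$. Also $\chi'$ increases strictly from $0$ to $1$.

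For $\omega=\chi$ take $g(x)\propto e^{\lambda(2x-1)}$. As $g$ is increasing,
$$\tfrac12\iint|g(x)-g(y)|\,dx\,dy=\int(2x-1)g(x)\,dx=\chi'(\lambda),$$
and $\int g\log g=\lambda\chi'-\chi$.

For $\omega=\psi$ take $f\propto\exp(\lambda 1_{[0,p]})$, with $p$ the maximizer. Then $\frac12\int|f-1|=\int_0^pf-p=\psi'(\lambda)$, and $\int f\log f=\lambda\psi'-\psi$. Both densities take values in $[e^{-2\lambda},e^{2\lambda}]$. ∎

The argument of Yatracos (1985), in the form given by Devroye and Lugosi (2001), bounds $\mathcal E$ by $3\varepsilon+(2+o(1))R^{1/2}$. For $\varepsilon=0$ the union bound for maximum likelihood gives $(1+o(1))(2R)^{1/2}$. Mahalanabis and Štefankovič (2008) and Bousquet, Kane and Moran (2019) studied the factor in front of $\varepsilon$. The latter showed that $3$ is optimal, and that $2$ is possible if the estimator may leave the model. Kale, Shaeiri and Talwar (2026) attain the factor $2$ by multiplicative weights, with an additive term of the optimal order. They also describe concurrent work of Aamand, Aliakbarpour, Chen, Silwal, Stevens and Zou, which treats estimators in the model as well. To our knowledge the additive term for estimators in the model was known only up to a constant factor.

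The function $V$ gives the sharp Pinsker inequality $d\le V(K)$; see Vajda (1970) and Fedotov, Harremoës and Topsøe (2003). The constant $2/3$ reflects the classical bound of Gini's mean difference by $2/\sqrt3$ standard deviations (Glasser, 1962). Other borrowed ideas are credited where they are used.

## 3. Construction of the estimators

### 3.1. Error in the mean

Put
$$s_{uv}=1_{A_{uv}}-1_{A_{vu}},\qquad c_{uv}=\tfrac12(Q_us_{uv}+Q_vs_{uv}).$$
Both arrays are antisymmetric. Since $Q_us_{uv}-Q_vs_{uv}=2d(Q_u,Q_v)$,
$$Ps_{uv}-c_{uv}\ge d(Q_u,Q_v)-2d(P,Q_u).\tag{2}$$

Such centered tests appear in Baraud (2021), and Baraud (2024) averages them inside exponential weights. The gain here comes from the fact that at each point the signs $s_{uv}(x)$ arise from a ranking, so their averages cannot all be near $\pm1$.

**Lemma 2.** *For every probability vector $\pi$, every $x$ and every $\lambda>0$,*
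$$\sum_u\pi_u\exp\Big\{\lambda\sum_v\pi_vs_{uv}(x)\Big\}\le e^{\chi(\lambda)}.$$

**Proof.** Group the indices by the value of $q_u(x)$. In increasing order of this value, assign to the groups consecutive subintervals of $[0,1]$ whose lengths are their $\pi$-masses. If the group of $u$ receives $[a,b]$, then $\sum_v\pi_vs_{uv}(x)=a-(1-b)$, which is the mean of $2t-1$ over $[a,b]$. By Jensen's inequality the sum is at most $\int_0^1e^{\lambda(2t-1)}dt$. ∎

Let $\lambda$ attain the infimum in $G(R)$, and start with weights $W_{1,u}=1/N$. At step $j$ choose a probability vector $\pi_j$ satisfying
$$\pi_{j,u}=Z_j^{-1}W_{j,u}\exp\Big\{-\lambda\sum_vc_{uv}\pi_{j,v}\Big\},\tag{3}$$
where $Z_j$ normalizes. One exists by Brouwer's theorem. This is an implicit step of the kind used by Nemirovski (2004). After observing $X_j$, put
$$W_{j+1,u}=W_{j,u}\exp\Big\{\lambda\sum_v\pi_{j,v}\,(s_{uv}(X_j)-c_{uv})\Big\}.$$
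Finally draw $\hat\theta$ from $\bar\pi=n^{-1}\sum_{j=1}^n\pi_j$. The observations enter only through their membership in the finitely many sets $A_{uv}$, so no question of measurability arises.

**Theorem 1.** *For all $n$, $N$, $M$ and $P$, this estimator satisfies*
$$E\,d(P,Q_{\hat\theta})\le3\min_ud(P,Q_u)+G(R)\le3\min_ud(P,Q_u)+\Big(\frac{2\log N}{3n}\Big)^{1/2}.$$
*Moreover, for each $u$ and $t>0$, with probability at least $1-e^{-nt^2/2}$,*
$$\sum_v\bar\pi_v\,d(Q_u,Q_v)\le2d(P,Q_u)+G(R)+t.\tag{4}$$

**Proof.** Write $|W_j|=\sum_uW_{j,u}$. By (3), Jensen's inequality and the antisymmetry of $c$,
$$|W_j|=Z_j\sum_u\pi_{j,u}\exp\Big\{\lambda\sum_vc_{uv}\pi_{j,v}\Big\}\ge Z_j.$$
By (3) and Lemma 2, $|W_{j+1}|\le Z_je^{\chi(\lambda)}$. Hence $W_{n+1,u}\le e^{n\chi(\lambda)}$. So for every sample and every $u$,
$$\frac1n\sum_{j=1}^n\sum_v\pi_{j,v}\,(s_{uv}(X_j)-c_{uv})\le\frac{R+\chi(\lambda)}{\lambda}=G(R).$$
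Given the past, the $j$th term lies in an interval of length $2$. By (2) its conditional mean is at least $\sum_v\pi_{j,v}d(Q_u,Q_v)-2d(P,Q_u)$. The Hoeffding–Azuma inequality gives (4). Taking expectations instead gives $E\,d(Q_u,Q_{\hat\theta})\le2d(P,Q_u)+G(R)$, and the triangle inequality completes the proof. ∎

### 3.2. Error in probability

The second estimator has two stages. Most of the sample is used to place the true measure near a Kullback–Leibler ball of radius about $R$. The rest is used to select within that ball. The constant comes from the following inequality, whose case $L'=1$ is the sharp Pinsker inequality.

**Lemma 3.** *Let $L,L'$ be independent nonnegative random variables with mean one and finitely many values. Then*
$$\tfrac12E|L-L'|\le V(EL\log L+EL'\log L').$$

**Proof.** Realize $L$ and $L'$ as nondecreasing step functions of the coordinates $x$ and $y$ of the unit square. Up to a null set, $\{L(x)>L'(y)\}$ is the region below a finite staircase $\Gamma$ that runs rightward and upward from $(0,0)$ to $(1,1)$. Let $\alpha(x)$ and $\beta(y)$ be the lengths of the vertical and horizontal sections of this region. Since $EL=EL'$,
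$$\tfrac12E|L-L'|=E(L-L')^+=\int L\alpha\,dx-\int L'\beta\,dy.$$
For $\lambda>0$ it follows that
$$\tfrac\lambda2E|L-L'|\le EL\log L+EL'\log L'+\log\int e^{\lambda\alpha}dx+\log\int e^{-\lambda\beta}dy.$$
The last two integrals equal $I_1$ and $e^{-\lambda}I_2$, where
$$I_1=\int_\Gamma e^{\lambda y}\,dx,\qquad I_2=\int_\Gamma e^{\lambda x}\,dy.$$
It therefore suffices to prove, for every staircase,
$$e^{-\lambda}I_1I_2\le e^{\psi(\lambda)}.\tag{5}$$

Reflection in the diagonal exchanges $I_1$ and $I_2$. Up to reflection, a staircase with at most three segments goes right by $1-p$, up by $1$ and right by $p$, for some $p\in[0,1]$. The left side of (5) is then $(1-p+pe^\lambda)e^{-\lambda p}$, and (5) holds.

Otherwise take four consecutive segments. After a reflection, they are horizontal, vertical, horizontal and vertical, in that order. Let them run from $(x_0,y_0)$ to $(x_0+w,y_0+h)$, with lengths $w-\sigma$, $t$, $\sigma$, $h-t$. Their contributions to $I_1$ and $I_2$ are
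$$e^{\lambda y_0}\,[\,w+\sigma(e^{\lambda t}-1)\,]\qquad\text{and}\qquad e^{\lambda(x_0+w)}\,[\,h-t(1-e^{-\lambda\sigma})\,].$$
Move $(\sigma,t)$ in $(0,w]\times(0,h]$, keeping $\sigma(e^{\lambda t}-1)$ fixed. Along this curve $I_1$ is constant, $t$ decreases as $\sigma$ increases, and
$$\frac{d\log[t(1-e^{-\lambda\sigma})]}{d\log\sigma}=\frac{\lambda\sigma}{e^{\lambda\sigma}-1}-\frac{1-e^{-\lambda t}}{\lambda t}.$$
As $\sigma$ increases, the first fraction decreases and the second increases. So $\log[t(1-e^{-\lambda\sigma})]$ is concave in $\log\sigma$, and its minimum is at an end of the curve, where $\sigma=w$ or $t=h$. Moving to that end removes a segment without decreasing $I_1I_2$. Induction on the number of segments proves (5). ∎

In Lemmas 4 to 7 the sample space is finite.

**Lemma 4.** *Let $F,F'$ be independent random probability measures with finitely many values and with means $B,B'$. If $K(F,Q)\le r$ and $K(F',Q)\le r$ for a fixed $Q$, then*
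$$E\,d(F,F')\le V(2r)+d(B,B').$$

**Proof.** Let $b(x)=\min(B(x),B'(x))$. Where $b(x)>0$, put $L_x=F(x)/B(x)$ and $L'_x=F'(x)/B'(x)$. Then
$$E|F(x)-F'(x)|\le b(x)\,E|L_x-L'_x|+|B(x)-B'(x)|,$$
and the same holds without the first term where $b(x)=0$. Sum over $x$ and apply Lemma 3. Since $V$ is concave, $V(0)=0$ and $\sum_x b(x)\le1$,
$$E\,d(F,F')\le V\Big(\sum_xb(x)\,E[L_x\log L_x+L'_x\log L'_x]\Big)+d(B,B').$$
Finally $\sum_xb(x)EL_x\log L_x\le EK(F,B)=EK(F,Q)-K(B,Q)\le r$, and likewise for $F'$. ∎

The next lemma is a spectral regularity argument in the manner of Frieze and Kannan (1999). Its constant does not depend on the scale $\rho$.

**Lemma 5.** *For $\eta,\delta\in(0,1)$ there is $c>0$ with the following property. Let $\pi$ be a probability on the index set of a finite family $\{F_u\}$, let $\rho>0$, and suppose $(\pi\otimes\pi)\{d(F_u,F_v)>\rho\}\ge\delta$. Then there are sets $S,T$ with $\pi(S),\pi(T)\ge c$ such that the $\pi\otimes\pi$ average of $d(F_u,F_v)$ over $S\times T$ is at least $(1-\eta)\rho$.*

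**Proof.** The identity $|a-b|=\int(1_{t<a}-1_{t<b})^2dt$ shows that $d$ is a squared Hilbert distance. Gaussian kernels are positive definite, so there are unit vectors $\xi_u$ with
$$\langle\xi_u,\xi_v\rangle=\exp\{-d(F_u,F_v)/\rho\}.$$
The operator $\sum_u\pi_u\,\xi_u\otimes\xi_u$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots\ge0$ with sum one. Let $\Pi$ be the projection on its first $k$ eigenvectors, and put $\Delta(u,v)=\langle\xi_u,\xi_v\rangle-\langle\Pi\xi_u,\Pi\xi_v\rangle$. Under $\pi\otimes\pi$,
$$E\Delta^2=\sum_{i>k}\lambda_i^2\le1/k.$$

Let $\beta=\eta/12$. Divide the unit ball of $\mathbb R^k$ into $D=D(k,\beta)$ cells of diameter at most $\beta$, and classify each $u$ by the cell of $\Pi\xi_u$. On a product of two classes, $\langle\Pi\xi_u,\Pi\xi_v\rangle$ varies by at most $2\beta$. Discard a pair $(u,v)$ in any of three cases:

* $|\Delta(u,v)|>\beta$;
* the average of $\Delta$ over the product of its two classes exceeds $\beta$;
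* one of its two classes has mass less than $c$.

The discarded mass is at most $2/(k\beta^2)+2Dc$. Choose $k$, and then $c$, to make this less than $\delta$.

Some pair with $d(F_u,F_v)>\rho$ remains. Let $S,T$ be its classes. The average of $e^{-d/\rho}$ over $S\times T$ is at most $e^{-1}+4\beta$. By Jensen's inequality the average of $d$ is at least $\rho[1-\log(1+4e\beta)]\ge(1-\eta)\rho$. ∎

We can now select within a ball, using a number of observations that does not depend on the number of candidates. The choice of a time at which the posterior is nearly stationary resembles the pinning argument of Montanari (2008).

**Lemma 6.** *For $\eta,\delta\in(0,1)$ there is an integer $J$ with the following property. Let $r>0$ and $\varepsilon\ge0$, and let $\{F_u\}$ be a finite family with $K(F_u,Q)\le r$ for all $u$. Put*
$$\rho=\frac{V(2r)+4\varepsilon+\eta\sqrt r}{1-\eta}.$$
*There is an estimator $\hat u$, based on $J\lceil J/r\rceil$ observations, such that $\Pr[d(F_u,F_{\hat u})>\rho]\le\delta$ whenever $d(P,F_u)\le\varepsilon$.*

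**Proof.** The randomized estimators form a compact convex set, on which each error probability is linear. By the minimax theorem and the finite intersection property, it suffices to achieve average error probability at most $\delta$ under each finitely supported prior on pairs $(P,U)$ with $d(P,F_U)\le\varepsilon$. Fix such a prior.

Divide the observations into $J$ blocks of length $\lceil J/r\rceil$. Let $Y_j$ consist of the first $j$ blocks, and let $B_j=E[F_U\mid Y_j]$. The $B_j$ form a martingale, so
$$\sum_{j=0}^{J-1}EK(B_{j+1},B_j)=EK(B_J,Q)-K(B_0,Q)\le r.$$
By Pinsker's inequality we can fix $j<J$ with $E\,d(B_{j+1},B_j)\le(r/J)^{1/2}$. Draw $\hat u$ from the posterior law $\pi$ of $U$ given $Y_j$. Given $Y_j$, the pair $(U,\hat u)$ has law $\pi\otimes\pi$.

Suppose the error probability exceeds $\delta$. Then there is an event $\Omega$, determined by $Y_j$ and of probability at least $\delta/2$, on which $(\pi\otimes\pi)\{d(F_u,F_v)>\rho\}\ge\delta/2$. On $\Omega$ take the sets $S,T$ of Lemma 5, with $c=c(\eta,\delta/2)$. Let $B_S$ and $B_T$ be the $\pi$-averages of $F_u$ over them. By Lemma 4 there is a set $A=A(Y_j)$ with
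$$B_S(A)-B_T(A)\ge(1-\eta)\rho-V(2r)=4\varepsilon+\eta\sqrt r\qquad\text{on }\Omega.\tag{6}$$
Take $A$ empty off $\Omega$.

Let $\hat p$ be the frequency of $A$ in block $j+1$, and let $\zeta_0=|\hat p-P(A)|$. Then $E\zeta_0\le\frac12(r/J)^{1/2}$ and $|F_U(A)-\hat p|\le\varepsilon+\zeta_0$. Conditioning on $Y_{j+1}$ gives $|B_{j+1}(A)-\hat p|\le\varepsilon+E[\zeta_0\mid Y_{j+1}]$. Therefore
$$|F_U(A)-B_j(A)|\le2\varepsilon+\zeta,\qquad\text{where }\ \zeta=\zeta_0+E[\zeta_0\mid Y_{j+1}]+d(B_{j+1},B_j),$$
and $E\zeta\le2(r/J)^{1/2}$. Given $Y_j$, average this inequality over $\{U\in S\}$ and over $\{U\in T\}$. On $\Omega$ we obtain
$$B_S(A)-B_T(A)\le4\varepsilon+2E[\zeta\mid Y_j]/c.$$
Comparing with (6) and integrating over $\Omega$ gives $\eta\sqrt r\,\delta/2\le4(r/J)^{1/2}/c$. This is false for $J>(8/(c\eta\delta))^2$. ∎

The first stage is a version of the sequential mixture of Yang and Barron (1999), with likelihood ratios censored as in Huber (1965). For $\Lambda>0$ put
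$$\Phi(P,Q)=\min_F\,[K(F,Q)+\Lambda\,d(F,P)].$$

**Lemma 7.** *From $m$ observations one can construct a probability measure $\tilde Q$ such that, for every $P$, $u$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Phi(Q_u,\tilde Q)\le\frac{\log N}{m}+\Lambda\Big[d(P,Q_u)+\Big(\frac{\log(1/\delta)}{2m}\Big)^{1/2}\Big].$$

**Proof.** Let $\mathcal F=\{\phi:\ |\phi|\le\Lambda,\ \max\phi-\min\phi\le\Lambda\}$. We have $\Lambda d(F,P)=\max_{\mathcal F}(P\phi-F\phi)$. Exchanging this maximum with the minimum over $F\ll Q$ gives
$$\Phi(P,Q)=\max_{\phi\in\mathcal F}\,[P\phi-\log Qe^\phi].$$
In particular $\Phi$ is convex in $Q$.

Given positive weights $w_u$, take a saddle point of
$$\sum_uw_u\,[Q_u\phi_u+1-Qe^{\phi_u}],$$
maximized over $\phi_1,\dots,\phi_N\in\mathcal F$ and minimized over probability measures $Q$. Replacing $\phi_u$ by $\phi_u-\log Qe^{\phi_u}$ keeps it in $\mathcal F$, and strictly increases the bracket unless $Qe^{\phi_u}=1$. So at the saddle point
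$$Qe^{\phi_u}=1,\qquad Q_u\phi_u=\Phi(Q_u,Q).$$
Comparing $Q$ with point masses then shows that $\sum_uw_ue^{\phi_u(x)}\le\sum_uw_u$ for every $x$.

Start with $w_u=1/N$. At step $j$ take such a saddle point $(Q^{(j)},(\phi_{j,u})_u)$ and multiply $w_u$ by $\exp\phi_{j,u}(X_j)$. The total weight never increases, so $\sum_{j\le m}\phi_{j,u}(X_j)\le\log N$. Given the past, the $j$th term lies in an interval of length $\Lambda$ and has mean at least $\Phi(Q_u,Q^{(j)})-\Lambda d(P,Q_u)$. The Hoeffding–Azuma inequality and convexity give the result for $\tilde Q=m^{-1}\sum_jQ^{(j)}$. ∎

**Theorem 2.** *Fix $\delta\in(0,1)$. If $N\to\infty$, $R$ is bounded and $\varepsilon=o(\sqrt R)$, then*
$$\mathcal R_\delta(n,N,\varepsilon)\le(1+o(1))\,V(2R).$$

**Proof.** Let $d(P,Q_u)\le\varepsilon$. By Lemma 1, $\sqrt R=O(V(2R))$, so it suffices to bound $d(Q_u,Q_{\hat\theta})$. Replace each observation by its atom in the finite algebra generated by the sets $A_{vw}$. This preserves all the distances $d(Q_v,Q_w)$ and does not increase $d(P,Q_u)$. So we may assume that the sample space is finite.

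Note that $n\to\infty$. Fix $\eta\in(0,1/2)$ and put
$$m=\lceil(1-\eta)n\rceil,\qquad \Lambda=\frac{\sqrt R}{\eta},\qquad r=\frac{\log N}{m}+\Lambda\Big[\varepsilon+\Big(\frac{\log(2/\delta)}{2m}\Big)^{1/2}\Big].$$
Since $1/m=O(R/\log N)$, we have $r\sim R/(1-\eta)$. Thus $R\le r\le3R$ for large $N$.

Construct $\tilde Q$ from the first $m$ observations, and retain the indices $v$ with $\Phi(Q_v,\tilde Q)\le r$. If there are none, answer arbitrarily. By Lemma 7, $u$ is retained with probability at least $1-\delta/2$. For each retained $v$, the definition of $\Phi$ supplies a measure $F_v$ with
$$K(F_v,\tilde Q)\le r,\qquad d(F_v,Q_v)\le r/\Lambda\le3\eta\sqrt R.$$
If $u$ is retained and $N$ is large, then $d(P,F_u)\le4\eta\sqrt R$.

Apply Lemma 6 to these $F_v$ and the remaining observations, with parameters $\eta$ and $\delta/2$, and with $4\eta\sqrt R$ in place of $\varepsilon$. Enough observations remain: $\eta n-1\ge J+J^2/r$ for large $N$, because $n\to\infty$ and $nr\ge\log N$. With probability at least $1-\delta$ the selected index $\hat\theta$ satisfies
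$$d(Q_u,Q_{\hat\theta})\le\frac{V(2r)+18\eta\sqrt R}{1-\eta}+6\eta\sqrt R.$$
As $V(2r)\le(r/R)V(2R)$, the right side is at most $(1+O(\eta)+o(1))V(2R)$. All bounds are uniform in $M$, $P$ and $u$, and $\eta$ is arbitrary. ∎

## 4. Optimality and robustness of the estimators

We begin with the truncation argument behind the strong converse and resolvability theorems of information theory; see Han and Verdú (1993).

**Lemma 8.** *Fix $b<\infty$ and $\eta\in(0,1)$. Let $Q_1,\dots,Q_k$ have densities $L_u\le b$ with respect to a probability measure $\mu$, and suppose $nK(Q_u,\mu)\le(1-\eta)\log k$ for all $u$. As $k\to\infty$, the following hold uniformly in $n$ and in the measures.*

(a) *$\sup_{\hat\theta}\,k^{-1}\sum_uQ_u^n[\hat\theta=u]\to0$.*

(b) *If, under $\mu$, the $L_u$ are conditionally independent with conditional mean one given some $\sigma$-field, then $d(k^{-1}\sum_uQ_u^n,\ \mu^n)\to0$.*

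**Proof.** Let $Z_u=\prod_jL_u(X_j)$. On $[0,b]$ we have $t\log^2t\le C_b(t\log t-t+1)$. So under $Q_u^n$ the variable $\log Z_u$ has mean at most $(1-\eta)\log k$ and variance at most $C_b\log k$. With $\tau=k^{1-\eta/2}$, Chebyshev's inequality gives
$$Q_u^n[Z_u>\tau]\le\gamma:=4C_b/(\eta^2\log k).$$
Hence $Q_u^n[\hat\theta=u]\le\gamma+\tau\mu^n[\hat\theta=u]$, and the average in (a) is at most $\gamma+\tau/k$.

For (b), work under $\mu^n$ and condition on the product of the given $\sigma$-fields. The variables $Z_u'=Z_u1\{Z_u\le\tau\}$ are conditionally independent, with conditional variances at most $\tau$. Also $E(Z_u-Z_u')\le\gamma$, and $Z_u$ has conditional mean one. Therefore $E|k^{-1}\sum_uZ_u-1|\le2\gamma+(\tau/k)^{1/2}$. ∎

**Theorem 3.** *Let $N\to\infty$.*

(i) *If $R$ is bounded, then $\mathcal E(n,N,0)\sim G(R)$.*

(ii) *If $R$ is bounded, $\varepsilon=o(\sqrt R)$ and $\delta\in(0,1/2)$ is fixed, then $\mathcal R_\delta(n,N,\varepsilon)\sim V(2R)$.*

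(iii) *If $R\to0$ and $\varepsilon\to0$, at any relative speed, then $\mathcal E(n,N,\varepsilon)\sim3\varepsilon+(2R/3)^{1/2}$.*

**Proof.** The upper bounds are Theorems 1 and 2. For the lower bounds fix $\eta\in(0,1)$, to be sent to zero at the end. In each case $\mu$ is the uniform measure on the space described.

(i) Take $g$ from Lemma 1 with $r=(1-\eta)R$. On $[0,1]^N$ let $Q_u$ have density $g(x_u)$. Then $K(Q_u,\mu)=r$, and all pairwise distances equal $G(r)\ge(1-\eta)G(R)$. By Lemma 8(a), every estimator names a wrong index with average probability $1-o(1)$.

(ii) Let $k=\lfloor N/2\rfloor$ and $r=(1-\eta)(\log k)/n$. Take $f$ from Lemma 1 with $\int f\log f=2r$. On $\{0,1\}\times[0,1]^k$ define two classes of measures $Q_{i,u}$, with $i\in\{0,1\}$ and $u\le k$, by the densities
$$q_{i,u}(x_0,x_1,\dots,x_k)=\begin{cases}f(x_u),&x_0=i,\\ 1,&x_0\ne i.\end{cases}$$
Repeat one of them if $N$ is odd. We have $K(Q_{i,u},\mu)=r$. Any two measures from different classes are at distance
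$$\tfrac12\int|f-1|=V(2r)\ge(1-\eta-o(1))V(2R).$$
Given $x_0$, the densities in one class are independent with mean one. By Lemma 8(b), the mixture of the laws of the sample over either class is within $o(1)$ of $\mu^n$. So every estimator falls in the wrong class with average probability $\frac12-o(1)$, which eventually exceeds $\delta$.

(iii) We add to the family in (i) a perturbation that is canceled on hidden sets, a device from Bousquet, Kane and Moran (2019). Fix $\kappa\in(0,1/8)$ and put
$$h=\frac\varepsilon\kappa\,(1_{[0,\kappa]}-1_{(\kappa,2\kappa]}),\qquad \ell=1-\frac1\kappa\,1_{[0,\kappa]}.$$
Both have integral zero, with $\int|h|=2\varepsilon$ and $\int|\ell|=2(1-\kappa)$. Take $g$ and $r$ as in (i). On $[0,1]^N\times[0,1]^N\times[0,1]^\nu$, with coordinates $(x,y,z)$, let $Q_u$ and $P_{u,i}$ have densities
$$g(x_u)+h(y_u)\qquad\text{and}\qquad g(x_u)+h(y_u)\ell(z_i),\qquad u\le N,\ i\le\nu.$$
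These are positive for large $N$, since $g\to1$ uniformly and $\varepsilon\to0$. We have $d(P_{u,i},Q_u)=\varepsilon$.

For independent integrable variables $a$ and $b$,
$$E|a+b|\ge(1-2\Pr[b\ne0])\,E|a|+E|b|.$$
Let $v\ne u$. Apply this first to $h(y_u)\ell(z_i)$ and $-h(y_v)$, and then to $g(x_u)-g(x_v)$ and the sum of those two. The result is
$$2d(P_{u,i},Q_v)\ge(1-8\kappa)\,2G(r)+(1-4\kappa)(1-\kappa)\,4\varepsilon+2\varepsilon.$$
Hence $d(P_{u,i},Q_v)\ge(1-8\kappa)(G(r)+3\varepsilon)$.

Under $\mu^n$, condition on the $x$ and $y$ coordinates of the sample. The densities of $P_{u,i}^n$, $i\le\nu$, are then i.i.d. and bounded, with mean the product of $g(x_u)$ over the observations. So for $\nu$ large enough, depending on $n$ and $N$, the mixture $\nu^{-1}\sum_iP_{u,i}^n$ is within $1/N$ of the law of a sample from the density $g(x_u)$. By Lemma 8(a), when $(u,i)$ is uniform, every estimator differs from $u$ with probability $1-o(1)$. Its maximal risk is therefore at least
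$$(1-o(1))(1-8\kappa)(1-\eta)\,(G(R)+3\varepsilon).$$
Let $\kappa$ and $\eta$ tend to zero. ∎

The classical estimators do not attain these constants. The minimum distance estimator minimizes $\max_{v,w}|Q_u(A_{vw})-\mu_n(A_{vw})|$ over $u$, where $\mu_n$ is the empirical measure. We break ties uniformly at random.

**Proposition 1.** *Fix $\eta\in(0,1)$, and let $N=2k+1\to\infty$ and $R\to0$. There are families of $N$ measures, each with a member $Q_0$, such that under $Q_0$ both the minimum distance and the maximum likelihood estimator err by at least $(1-\eta)(2R)^{1/2}$ with probability tending to one.*

**Proof.** Put $s=(2R)^{1/2}$, and choose distinct numbers $t_1,\dots,t_k$ in $[2(1-\eta)s,\ 2(1-\eta/2)s]$. Let $Q_0$ be uniform on $\{-1,1\}^k$, and let $Q_{\pm u}$ have density $1\pm t_ux_u$. Then $d(Q_0,Q_{\pm u})=t_u/2\ge(1-\eta)s$. It suffices to show that $Q_0$ is rarely selected.

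Let $\bar x_u$ be the sample mean of coordinate $u$. Call $u$ large if $|\bar x_u|\ge(1-\eta/4)s$. By the moderate deviation estimate for the binomial law, this has probability $N^{-(1-\eta/4)^2+o(1)}$ under $Q_0$. The coordinates are independent, so the number of large indices tends to infinity in probability. For a large $u$ consider $Q_{\pm u}$, with the sign of $\bar x_u$.

Its log likelihood ratio to $Q_0$, divided by $n$, is
$$\tfrac12\log(1-t_u^2)+|\bar x_u|\operatorname{artanh}t_u\ge t_u\eta s/4-O(t_u^4)>0.$$
So maximum likelihood does not select $Q_0$.

Since the $t_u$ are distinct, the sets $A_{vw}$ are just the half-cubes $\{x_u=\pm1\}$. Twice the minimum distance criterion is $\max_v|\bar x_v|$ for $Q_0$. For $Q_{\pm u}$ the term $|\bar x_u|$ is replaced by $\big||\bar x_u|-t_u\big|$, which is smaller. Hence whenever $Q_0$ is a minimizer, each large index supplies another, and $Q_0$ is selected with probability tending to zero. ∎

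**Two applications.** The first concerns the entropy equation itself. Let $H:(0,1]\to(0,\infty)$ be continuous and nonincreasing. Suppose that as $a\to0$ we have $H(a)\to\infty$ and $H(ca)/H(a)\to1$ for each $c>0$. Examples are $C\log(e/a)$ and $C\log^2(e/a)$, the orders of entropy of the double exponential and analytic families in Yatracos (1985).

Let $\mathcal M(H)$ be the class of models that, for every $a\in(0,1]$, are covered by at most $e^{H(a)}$ closed $d$-balls of radius $a$ centered in the model. Let $a_n$ solve $a_n=[H(a_n)/n]^{1/2}$.

**Corollary 1.** *Consider estimators with values in the model, and let $n\to\infty$. The supremum over $\mathcal M(H)$ of the minimax mean error is $\sim(2/3)^{1/2}a_n$. For fixed $\delta\in(0,1/2)$, the supremum of the minimax error at confidence $1-\delta$ is $\sim a_n$.*

**Proof.** We have $a_n\to0$. Choose $\eta_n\to0$ so slowly that $H(\eta_na_n)\sim H(a_n)$. Apply Theorems 1 and 2 to the centers of a covering of radius $\varepsilon=\eta_na_n$, with $N=\lfloor e^{H(\varepsilon)}\rfloor$. Then $R\sim a_n^2$, and the upper bounds follow.

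For the lower bounds take $N=\lfloor e^{H(2a_n)}\rfloor$, so that $R\le a_n^2$ and $R\sim a_n^2$. All measures in the proofs of Theorem 3(i) and (ii) are within divergence $R$ of $\mu$. By Pinsker's inequality those families have diameter at most $2a_n$. One ball covers them for $a\ge2a_n$, and $N\le e^{H(a)}$ balls do for smaller $a$. So they belong to $\mathcal M(H)$. ∎

The second application is to testing. Let $n^*(N,\rho,\delta)$ be the least $n$ such that, in every family of $N$ measures with pairwise distances at least $\rho$, the true member can be identified with maximal error probability at most $\delta$.

**Corollary 2.** *For fixed $\rho,\delta\in(0,1)$, as $N\to\infty$,*
$$n^*(N,\rho,\delta)\sim\frac{\log N}{G^{-1}(\rho)}.$$

**Proof.** Put $r=G^{-1}(\rho)$ and fix $\eta\in(0,1)$. The densities $g(x_u)$ given by Lemma 1 for this $r$ have pairwise distances $\rho$. If $n\le(1-\eta)(\log N)/r$, Lemma 8(a) shows that the average probability of correct identification tends to zero.

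Conversely, let $n=\lceil(1+\eta)(\log N)/r\rceil$, and define $\gamma>0$ by $G(r/(1+\eta))=\rho-2\gamma$. Let $P=Q_u$. By (4), with probability at least $1-e^{-n\gamma^2/2}$ we have $\rho(1-\bar\pi_u)\le\rho-\gamma$. Then $u$ belongs to the list $\{v:\bar\pi_v\ge\gamma/\rho\}$, which has at most $\rho/\gamma$ members.

Take $t$ further observations, and consider the sets $A_{vw}$ with $v,w$ in the list. With probability at least $1-2(\rho/\gamma)^2e^{-t\rho^2/2}$, all their frequencies differ from their $Q_u$-probabilities by less than $\rho/2$. No other member of the list can then have this property. A value of $t$ independent of $N$ therefore suffices. ∎

The union bound with Hellinger affinities requires $2\log N/\log[1/(1-\rho^2)]$ observations. Since $G^{-1}(\rho)\sim3\rho^2/2$ as $\rho\to0$, it overstates the threshold by a factor tending to three.

## 5. Further remarks

**5.1.** The requirement that the estimator lie in the model matters. When $P\in M$, the mixture estimator $\hat P$ of Yang and Barron (1999) satisfies $EK(P,\hat P)\le R$, and hence $E\,d(P,\hat P)\le V(R)$. By Theorem 3(ii), the best error that a member of the model can guarantee with high confidence is their bound for half the sample, at every bounded value of $R$.

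The difference between mean and probability has a similar origin. For the family in Theorem 3(ii), a large error occurs when the wrong class is chosen, which happens half of the time. Repeating the estimation on parts of the sample cannot help, because the whole sample says almost nothing about the class.

**5.2.** All the constants are worst-case constants, and the least favorable families depend on $n$. For any totally bounded model, and $P$ within $\varepsilon$ of it, Theorem 1 applied to the centers of a covering of radius $a$ bounds the mean error by
$$3(a+\varepsilon)+G\big((\log N(a))/n\big).$$
When the entropy grows like a power of $1/a$, approximation and estimation errors have the same order, and we do not claim that the resulting constant is sharp. Nor have we determined $\mathcal R_\delta$ when $\varepsilon$ is not negligible compared with $\sqrt R$, or when $\delta\ge1/2$. The estimator of Theorem 2 comes from the minimax theorem, and no claim is made about the cost of computing it.
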